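# Portfolio Size versus Solver Accuracy in Two-player Zero-sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A player facing a large game can replace the opponent's $n$ actions by a small portfolio of mixed strategies and solve the restricted game. In practice, that game is solved only to some accuracy $\delta$. This paper asks how large the portfolio must be if every $\delta$-accurate solution is to be $\epsilon$-optimal in the original game. We prove that $(1+\delta n)(\ln(mn)/\epsilon)^{O(1)}$ strategies suffice in every $m\times n$ game, and that order $\delta n$ can be necessary. Some logarithmic factor is unavoidable: once $\delta\gg1/\sqrt{\ln n}$, there are games of polynomial size that need $(1-o(1))n$ strategies. In contrast, two strategies suffice when the solver is known to be Regret Matching+ with a given number of iterations.

## 1 Introduction

Portfolios let game-playing agents model an opponent by a few strategies, as in depth-limited solving (Brown, Sandholm, and Amos 2018). Drabent, Kubíček, and Lisý (2025) formalized their quality. Their *pessimistic exploitability* is the loss, in the original game, of the worst exact equilibrium of the restricted game.

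Restricted games are rarely solved exactly. The same authors, for example, also evaluate portfolios by running Regret Matching+ (RM+) for 10,000 iterations. A portfolio that excludes a bad strategy by a tiny margin gives no guarantee under inexact solving. How many strategies does it take to exclude all bad strategies by a margin $\delta$? When is any compression possible? And does it help to know the solver?

Our contributions are as follows.

1. **We formalize inexact solving** by extending pessimistic exploitability to $\delta$-accurate solutions.
2. **We prove lower bounds.** Order $\delta n$ strategies can be necessary, and almost $n$ can be necessary when $\delta\gg1/\sqrt{\ln n}$.
3. **We prove a nearly matching upper bound for all games.** This is the main result. For fixed $\epsilon$, the worst-case size is $1+\delta n$ up to polylogarithmic factors.
4. **We show that knowing the solver removes this cost.** One strategy suffices for a continuous solver and two for RM+.

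## 2 Related Work

The closest work is Drabent, Kubíček, and Lisý (2025). They show that a portfolio of size $k$ may be forced to have pessimistic exploitability at least $1/k-1/n$. Their positive guarantees use $\epsilon$-dominance (Cheng and Wellman 2007). Dominance tolerates solver error, but it can require $(1-\epsilon)n$ strategies however small that error is (Section 5.1). We know of no earlier bound on portfolio size in terms of solver accuracy.

Sparse approximation (Althöfer 1994; Lipton and Young 1994) and population methods (McMahan, Gordon, and Blum 2003; Zhang et al. 2026) find small sets that support a good strategy for their owner. A portfolio must instead force the *other* player to play well. Leal (2026) studies how the selected equilibrium depends on the solver.

A portfolio is also a nonnegative aggregation of the constraints of a linear program. Random aggregations are known to preserve optimal values approximately under suitable conditions (Poirion, Lourenço, and Takeda 2020; Dey and Xu 2026). Here a single minimax strategy preserves the value, and the difficulty is to control all near-optimal solutions.

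Our upper bound borrows several ideas. Exposing part of a convex set by maximizing a convex function goes back to Straszewicz (1935), and successive small perturbations are standard in variational principles (Borwein and Preiss 1987). We also use a log-determinant potential (as in Abbasi-Yadkori, Pál, and Szepesvári 2011), barycentric spanners (Awerbuch and Kleinberg 2008), and the hashing of streaming sketches (Charikar, Chen, and Farach-Colton 2002).

## 3 Preliminaries

A **game** is a matrix $U\in[0,1]^{m\times n}$ with $m,n\ge2$. Player 1 chooses a row and maximizes. Let $a_1,\dots,a_m$ be the rows and $K$ their convex hull. A mixed strategy $x$ has the **payoff vector** $z=U^\top x\in K$. The **value** is $v=\max_{z\in K}\min_jz_j$, and the **exploitability** of $x$ is $v-\min_jz_j$.

Inequalities involving vectors are coordinatewise. On $\mathbb R^n$ we use the normalized quantities
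$$\langle f,w\rangle=\tfrac1n\sum_jf_jw_j,\qquad \|w\|_1=\tfrac1n\sum_j|w_j|,\qquad \|w\|_2=\langle w,w\rangle^{1/2}.$$
Distances are measured in $\|\cdot\|_2$. A nonzero vector $y\ge0$ represents the strategy of Player 2 proportional to $y$. The payoff of $z$ against it is $\langle y,z\rangle/\|y\|_1$.

## 4 Portfolios under Inexact Solving

A **portfolio** $P$ is a nonempty finite set of mixed strategies of Player 2. In the **restricted game**, Player 2 may only mix over $P$. Its value $v_P$ is at least $v$.

**Definition 1.** A strategy of Player 1 is a *$\delta$-solution* for $P$ if it earns at least $v_P-\delta$ against every member of $P$.

**Definition 2.** The *$\delta$-exploitability* $ex_\delta(P)$ is the largest exploitability of a $\delta$-solution for $P$.

Thus $ex_0$ is the pessimistic exploitability. One can compute $ex_\delta(P)$ with one linear program for $v_P$ and one for each column. The portfolio of all $n$ columns has $ex_\delta\le\delta$.

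## 5 The Limits of Small Portfolios

### 5.1 Small Solver Errors

The first bound uses the identity game of Drabent, Kubíček, and Lisý, shifted to have payoffs in $[0,1]$.

**Observation 3.** *Let $U$ be the $n\times n$ game with $0$ on the diagonal and $1$ elsewhere. Every portfolio of size $k$ has $ex_\delta\ge\min\{1,\delta n/k\}-1/n$.*

**Proof.** Some column $j$ has probability at most $k/n$ in every member. Mix an exact solution with row $j$, giving that row weight $s=\min\{1,\delta n/k\}$. This loses at most $sk/n\le\delta$ against each member. Column $j$ now pays at most $1-s$, while $v=1-1/n$. ∎

In this game, $\epsilon$-dominating column $j$ requires a member that gives it probability at least $1-\epsilon$. Summing over $j$ shows that dominance needs at least $(1-\epsilon)n$ members.

### 5.2 Large Solver Errors

Observation 3 leaves open whether a small constant $\delta$ always permits substantial compression. It does not.

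**Theorem 4.** *Let $b\le n$ be a positive integer, let $0<\delta<1$, and suppose $\alpha=12/(\delta\sqrt b)<1$. There is a game with $n$ columns and at most $n2^b$ rows in which every portfolio of size at most $(1-\alpha)n$ has $ex_\delta\ge0.3$.*

Taking $b=\lfloor\log_2n\rfloor$ gives at most $n^2$ rows, and $\alpha\to0$ whenever $\delta\sqrt{\ln n}\to\infty$. In this game, Player 1 can cheaply raise her payoff in a few chosen columns and so conceal a large loss in another. The proof is in Appendix A.

## 6 Towards Robust Portfolios

### 6.1 Constructing Portfolios via Flat Slices

Up to polylogarithmic factors, no game needs more strategies than Observation 3 suggests.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $0<\epsilon\le1$ and $0\le\delta\le\epsilon$, every $m\times n$ game has a portfolio $P$ with*
$$ex_\delta(P)\le\epsilon,\qquad |P|\le(1+\delta n)\left(\frac{\ln(mn)}{\epsilon}\right)^{C}.$$

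For $m=n^2$ and fixed $\epsilon<0.3$, the three results give the following picture.

| Solver accuracy $\delta\le\epsilon$ | Worst-case portfolio size |
|---|---|
| $\delta=n^{-a}$, $0<a\le1$ | $n^{1-a+o(1)}$ |
| $\delta\le(\ln n)^{-C-1}$ | $o(n)$ |
| $\delta\gg(\ln n)^{-1/2}$ | $(1-o(1))n$ |

For the proof, put
$$\ell=10\ln(mn),\qquad\theta=\epsilon/(600\ell).$$
Call a quantity **moderate** if it depends only on $m,n,\epsilon$ and is at most a fixed power of $\ln(mn)/\epsilon$.

The main step finds one opponent strategy $q$ with two properties. It has a nearly optimal best response, and all near-best responses to it lie close to a low-dimensional subspace. The dimension bound does not grow as the depth $\omega$ of this slice of $K$ shrinks.

**Proposition 6.** *There is a moderate $R\ge1/\theta$ such that the following holds for $1/n\le\omega\le1/R$. After subtracting a suitable constant in $[0,1]$ from all payoffs, there are vectors $q,p\ge0$, a point $d\in K$, and a subspace $V$ of dimension at most $R$ such that:*

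1. *$q\ge1/R$, $\;q\ge(\omega/\theta)p$, $\;0.9\le\|q\|_1\le1.1$, and $\|p\|_1=1$.*
2. *$\langle q,z\rangle\le0=\langle q,d\rangle$ for all $z\in K$, and $\langle p,d\rangle=\min_jd_j\ge-5\theta$.*
3. *Every $z$ in $Z_0=\{z\in K:\langle q,z\rangle\ge-10\omega\}$ satisfies $\operatorname{dist}(z,V)\le R\sqrt\omega$ and $\langle p,z\rangle\ge-15\theta$.*

On such a slice, about $\omega n$ linear tests detect any very negative coordinate. With the objects of Proposition 6, put
$$\Lambda=\langle q,|d|\rangle,\qquad Z=Z_0+\{td:t\in\mathbb R,\ \|td\|_\infty\le3\}.$$

**Proposition 7.** *There is a moderate $R'\ge R$ such that, for $1/n\le\omega\le1/R'$, some set $F$ of at most $R'\omega n$ vectors has the following properties.*

*(a) Every $f\in F$ satisfies $f\ge-q/2$, $\;\|f\|_1\le1$, and $-\Lambda-\omega/2\le\langle f,d\rangle\le\Lambda+\omega/\theta$.*

*(b) If $w\in Z$ and $\langle f,w\rangle\ge-10\omega$ for all $f\in F$, then $w\ge-\epsilon/2$ and $\langle p,w\rangle\le20\theta$.*

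The propositions are proved in Appendices B and C. It remains to turn the tests into strategies. This takes some care, because the restricted game compares all members with the same threshold $v_P-\delta$.

**Proof of Theorem 5.** Let $\omega=\max\{12\delta/\theta,1/n\}$. It suffices to use at most $1+R'\omega n$ strategies. If $\omega>1/R'$, take all columns.

Otherwise apply both propositions. After the shift, $K\subseteq[-1,1]^n$, and $v\le0$ by Proposition 6(2). We construct a portfolio for which the payoff vector $z$ of every $\delta$-solution satisfies $z\ge-\epsilon$.

*Case 1: some $z_1\in K$ has $\langle q,z_1\rangle\ge-\omega$ and $\langle f,z_1\rangle\ge-\omega$ for all $f\in F$.*

Take the strategies represented by $q$ and by $q+f$ for $f\in F$. These vectors are positive, and their $\|\cdot\|_1$-norms lie in $[0.45,2.1]$. The point $z_1$ shows that $v_P-\delta\ge-2\omega/0.45-\delta\ge-4.5\omega$.

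Every $\delta$-solution therefore has $\langle q,z\rangle\ge-10\omega$ and $\langle q+f,z\rangle\ge-10\omega$. So $z\in Z_0$, and $\langle f,z\rangle\ge-10\omega$ because $\langle q,z\rangle\le0$. Property (b) gives $z\ge-\epsilon/2$.

*Case 2: there is no such point.*

In particular, $\langle f,d\rangle<-\omega$ for some $f$. By (a), $\Lambda>\omega/2$, and hence $|\langle f,d\rangle|\le3\Lambda/\theta$ for all $f\in F$. Define $\xi_j=q_j\operatorname{sgn}(d_j)/\Lambda$, so that $\langle\xi,d\rangle=1$. Take the strategies represented by $q$ and by
$$y_f=q+\tfrac\theta6\big(f-\langle f,d\rangle\xi\big),\qquad f\in F.$$
We have $y_f\ge q/4$ and $\|y_f\|_1\le2$. Every member pays $0$ at $d$, and $q$ never pays more than $0$. Thus $v_P=0$.

Let $X$ be the convex set of payoff vectors of $\delta$-solutions. It contains $d$. For $z\in X$, put $t=\langle\xi,z\rangle$ and $w=z-td$. Then $-\omega\le\langle q,z\rangle\le0$ and
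$$-2\delta\le\langle y_f,z\rangle=\langle q,z\rangle+\tfrac\theta6\langle f,w\rangle.$$
So $\langle f,w\rangle\ge-\omega$ for all $f$. A point of $X$ with $t=0$ would put us in Case 1. Since $t=1$ at $d$, convexity gives $t>0$ throughout $X$.

Suppose that $t\|d\|_\infty\le3$. Then $w\in Z$, and (b) together with Proposition 6 gives
$$w\ge-\epsilon/2,\qquad td\ge t\min_jd_j=\langle p,z-w\rangle\ge-35\theta.$$
Therefore $z=w+td\ge-\epsilon$. Also $td=z-w\le1+\epsilon/2$, so in fact $t\|d\|_\infty\le2$.

The linear function $z\mapsto t\|d\|_\infty$ thus takes no value in $(2,3]$ on $X$, and it is at most $1$ at $d$. By convexity, the supposition holds on all of $X$. ∎

In exact real arithmetic, the construction uses polynomially many convex programs and linear-algebra operations, together with random hashing. We do not analyze its bit complexity.

### 6.2 The Benefit of Knowing the Solver

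The lower bounds allow any $\delta$-solution to be returned. Now fix a **solver**, meaning a map from restricted payoff matrices to strategies of Player 1. In this subsection, strategies are probability vectors.

**Observation 8.** *If a solver is continuous and always returns a $\delta$-solution, then every game has a portfolio of size one on which its output has exploitability at most $\delta$.*

**Proof.** Let $x(y)$ be the output for $\{y\}$. By Kakutani's theorem, some $y$ is a best response to $x(y)$ in the original game. Then $\min_j(U^\top x(y))_j=x(y)^\top Uy\ge v_{\{y\}}-\delta\ge v-\delta$. ∎

This is the argument behind the existence of quantal response equilibria (McKelvey and Palfrey 1995). It does not apply directly to RM+, which is discontinuous.

In RM+, each player keeps a vector $Q$, initially zero. She plays proportionally to $Q$, or uniformly if $Q=0$. Both players simultaneously update $Q\leftarrow(Q+r)^+$, where $r$ is the vector of instantaneous regrets. The output is the average of Player 1's first $T$ strategies. On games with at most two columns, it is a $\delta_T$-solution for $\delta_T=(\sqrt m+\sqrt2)/\sqrt T$ (Tammelin et al. 2015).

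**Theorem 9.** *For every game and every $T$, there is a portfolio of at most two strategies on which the output of RM+ has exploitability at most $4\delta_T$. There is a $2\times2$ game in which every portfolio of size one gives exploitability at least $1/12$ for every $T$.*

The proof is in Appendix D. The portfolio may depend on $T$.

## 7 Conclusions

For a fixed target exploitability, a solver of accuracy $\delta$ allows $n$ opponent actions to be replaced by about $1+\delta n$ mixed strategies. Up to polylogarithmic factors, this holds in every game and cannot be improved in the worst case. A portfolio tuned to one solver can be far smaller, so a good RM+ score does not by itself certify robustness.

The exponent in Theorem 5 is large, and the result is asymptotic. We have not determined the best powers of $\ln(mn)$ and $1/\epsilon$. Finding them, and computing the portfolios of Theorem 9 efficiently, remain open.

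## References

- Abbasi-Yadkori, Y.; Pál, D.; and Szepesvári, C. 2011. Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Althöfer, I. 1994. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra Appl.* 199.
- Awerbuch, B.; and Kleinberg, R. 2008. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.* 74.
- Borwein, J.; and Preiss, D. 1987. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS* 303.
- Brown, N.; Sandholm, T.; and Amos, B. 2018. Depth-limited solving for imperfect-information games. *NeurIPS*.
- Charikar, M.; Chen, K.; and Farach-Colton, M. 2002. Finding frequent items in data streams. *ICALP*.
- Cheng, S.-F.; and Wellman, M. 2007. Iterated weaker-than-weak dominance. *IJCAI*.
- Dey, S. S.; and Xu, J. 2026. Random projection with linear equalities and inequalities. arXiv:2610.09324.
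- Drabent, K.; Kubíček, O.; and Lisý, V. 2025. Understanding optimal portfolios of strategies for solving two-player zero-sum games. arXiv:2511.18658.
- Leal, L. 2026. Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. arXiv:2606.28308.
- Lipton, R.; and Young, N. 1994. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*.
- McKelvey, R.; and Palfrey, T. 1995. Quantal response equilibria for normal form games. *Games Econ. Behav.* 10.
- McMahan, H. B.; Gordon, G.; and Blum, A. 2003. Planning in the presence of cost functions controlled by an adversary. *ICML*.
- Poirion, P.-L.; Lourenço, B. F.; and Takeda, A. 2020. Random projection of linear and semidefinite problem with linear inequalities. arXiv:2007.00242.
- Straszewicz, S. 1935. Über exponierte Punkte abgeschlossener Punktmengen. *Fund. Math.* 24.
- Tammelin, O.; Burch, N.; Johanson, M.; and Bowling, M. 2015. Solving heads-up limit Texas hold'em. *IJCAI*.
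- Zhang, J.; Yang, F.; Wang, J.; Wang, C.; and Zhang, X. 2026. Global policy-space response oracles for two-player zero-sum games. *ICML*. arXiv:2605.28273.

## Appendix A. Proof of Theorem 4

**The game.** Split the columns into $b$ blocks of size at most $2n/b$. Let $B=\lfloor\alpha b/16\rfloor$. Since $\alpha<1$, we have $n\ge b>\alpha b>144$, and so $B\ge\alpha b/32$.

A row is a pair $(i,S)$, where $i$ is a column and $S$ is a set of $B$ blocks. It pays $0$ in column $i$, pays $1$ in all other columns covered by $S$, and pays $1/3$ elsewhere. Choosing $i$ uniformly shows that $v\ge(1-1/n)/3\ge0.3$.

**A column to abandon.** Fix $P$ with $|P|\le(1-\alpha)n$ and an exact solution $x$ with payoff vector $z$. Let $p_j$ be the probability under $x$ that $S$ covers column $j$. Then
$$z_j\le\tfrac13+\tfrac23p_j,\qquad\sum_jp_j\le\alpha n/8.$$
Call $j$ *low* if $p_j\le1/4$. Low columns have $z_j\le1/2$, and all but at most $\alpha n/2$ columns are low.

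For each member of $P$, choose a low column to which it gives the largest probability. Call this column its *leader*. At least $\alpha n/2$ low columns are not leaders. Each member gives probability above $\delta$ to at most $1/\delta$ columns. So some low non-leader $j$ receives probability above $\delta$ from only $s\le2/(\alpha\delta)$ members, which we call *heavy*. Note that
$$s/B\le64/(\alpha^2\delta b)<\delta/2.$$

**A bad $\delta$-solution.** Draw $(i,S)$ from $x$ and replace $i$ by $j$. Delete $s$ uniformly chosen blocks from $S$, add the blocks containing the leaders of the heavy members, and pad the set back to size $B$.

The resulting strategy earns $0$ in column $j$ and $1$ in each of those leaders. In every column other than $j$, it loses at most $s/B<\delta/2$ relative to $z$.

Against a member that is not heavy, column $j$ adds a loss of at most $\delta/2$. Against a heavy member, the gain of at least $1/2$ at its leader offsets the loss of at most $1/2$ at $j$, since the leader has at least as much probability as $j$. We have obtained a $\delta$-solution with exploitability $v\ge0.3$. ∎

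## Appendix B. Proof of Proposition 6

We refine a slice in stages. Put
$$\lambda=\frac{\ell^2}{\theta},\quad\tau=\frac1{3\ell^2},\quad L=\Big(\frac{4\lambda\ell}{\tau}\Big)^2,\quad\sigma_0=\frac{\theta}{2\lambda\ell^2},\quad\kappa=\frac{\sigma_0}{4L\ell^3}.$$
These numbers and their reciprocals are moderate.

Write $\phi\otimes\phi$ for the operator $\eta\mapsto\langle\phi,\eta\rangle\phi$. For a positive definite $A$, let
$$|w|_A=\langle w,A^{-1}w\rangle^{1/2}=\max\{\langle\eta,w\rangle:\langle\eta,A\eta\rangle\le1\}.$$

A **state** is a tuple $(q,z,\sigma,M)$ with $q\in\mathbb R^n$, $z\in K$, $\sigma>0$, and
$$M=\sum_kc_k\,\phi_k\otimes\phi_k,\qquad c_k\ge0,\quad\sum_kc_k\le L\ell^2,\quad\|\phi_k\|_\infty\le1.$$
We require that $A=(\sigma/\kappa)I+M$ satisfy
$$|a-z|_A\le1+\langle q,z-a\rangle/\sigma\qquad\text{for all }a\in K.\tag{1}$$

**Lemma 10.** *For every state there is a state $(q',z',\sigma',M')$, with operator $A'$, such that:*

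*(a) $\tau/3\le\sigma'/\sigma\le\tau/2$.*

*(b) $z'\ge z-\ell/\lambda$.*

*(c) $q'=q+f_1+f_2$, where $\|f_1\|_\infty\le\kappa L\ell^2$, $\;f_2\ge0$, and $\|f_2\|_1\le\sigma\lambda\ell^2/2$.*

*(d) $\det(\kappa A'/\sigma')\le e^{L\ell^2}\det(\kappa A/\sigma)$.*

**Proof.** *The potential.* Let $g(a)=2+\langle q,z-a\rangle/\sigma$. By (1), $g(a)\ge1+|a-z|_A$ on $K$. Hence the vectors $b_i=(a_i-z)/g(a_i)$ satisfy $|b_i|_A\le1$ and $\|b_i\|_\infty\le1$. For $u\in K$ and $h\in\mathbb R^n$, define
$$E(h)=\frac1m\sum_ie^{\langle h,b_i\rangle},\qquad B(u)=\frac1n\sum_je^{\lambda(z_j-u_j)},$$
$$\Psi(u,h)=\langle h,u-z\rangle-E(h)-\langle h,Ah\rangle/L-g(u)^2-B(u).$$
Then $\Psi(z,0)=-6$.

Since $g$ is affine, $u-z$ is a nonnegative combination of the $b_i$ with total weight $g(u)$. Also $\langle h,b_i\rangle\le\ln(mE(h))\le\ln m+\sqrt{E(h)}$. Therefore
$$\langle h,u-z\rangle\le g(u)\big(\ln m+\sqrt{E(h)}\big)\le\ln^2m+\tfrac34g(u)^2+\tfrac12E(h).$$
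So $\Psi\le\ln^2m$, and $\Psi(u,h)\ge-6$ implies
$$E(h)+\langle h,Ah\rangle/L+g(u)^2+B(u)\le4(6+\ln^2m)\le\ell^2.\tag{2}$$

Put $t=1/(\lambda\ell\sqrt L)$ and start at $u=z$. Whenever a move from $u$ to some $u+t(a_i-u)/g(a_i)$ increases $\max_h\Psi(u,h)$ by more than $1/L$, make that move. This stops after at most $L\ell^2$ moves.

Let $u$ be the final point and $h$ the maximizer of the strongly concave function $\Psi(u,\cdot)$. Then (2) holds. With $e_i=e^{\langle h,b_i\rangle}/m$, stationarity in $h$ reads
$$u-z=\sum_ie_ib_i+2Ah/L.\tag{3}$$
Define
$$\hat A=A+L\sum_ie_i\,b_i\otimes b_i,\qquad y_j=\lambda e^{\lambda(z_j-u_j)}.$$

*The stopping rule.* Take any $\eta$ with $\langle\eta,\hat A\eta\rangle\le1$. Then $|\langle\eta,b_i\rangle|\le1$ for all $i$. Using (3) and the inequality $e^s\le1+s+s^2$ for $|s|\le1$, we get
$$\Psi(u,h+\eta)\ge\Psi(u,h)-\langle\eta,\hat A\eta\rangle/L\ge\Psi(u,h)-1/L.$$

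Fix $i$, and let $w=a_i-u$ and $s=t/g(a_i)$. Moving from $u$ to $u+sw$ changes $g$ by
$$-s\langle q,w\rangle/\sigma=s\big(g(a_i)-g(u)\big).$$
This has absolute value at most $t\ell\le1/\sqrt L$. The same exponential inequality gives
$$B(u+sw)\le B(u)-s\langle y,w\rangle+\lambda^2t^2B(u)\le B(u)-s\langle y,w\rangle+1/L.$$
Combining these estimates,
$$\Psi(u+sw,h+\eta)\ge\Psi(u,h)+s\big\langle\eta+h+y+2g(u)q/\sigma,\,w\big\rangle-3/L.$$
By the stopping rule, the left side is at most $\Psi(u,h)+1/L$. Maximizing over $\eta$ and using $4/(Lt)=\tau$, we obtain
$$|w|_{\hat A}+\langle h+y+2g(u)q/\sigma,w\rangle\le\tau g(a_i)=\tau g(u)-\tau\langle q,w\rangle/\sigma.\tag{4}$$

*The new state.* Let $\gamma=2g(u)+\tau$ and $\rho=\tau g(u)/\gamma\in[\tau/3,\tau/2]$. Set
$$z'=u,\qquad\sigma'=\rho\sigma,\qquad q'=q+\frac\sigma\gamma(h+y),\qquad M'=\rho\Big(M+L\sum_ie_i\,b_i\otimes b_i\Big).$$
The coefficients of $M'$ sum to at most $2\rho L\ell^2\le L\ell^2$, and $A'=\rho\hat A$. Inequality (4) becomes
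$$|a_i-u|_{\hat A}\le\tau g(u)\big(1+\langle q',u-a_i\rangle/\sigma'\big).$$
Since $(\tau g(u))^2\le\tau^2\ell^2=\tau/3\le\rho$, the new tuple satisfies (1) at every row. By convexity it does so on $K$. Property (a) holds by construction.

By (2), $\lambda(z_j-u_j)\le\ln(n\ell^2)\le\ell$ for all $j$. This proves (b).

For (c), equations (2) and (3) give $\|Ah\|_\infty\le L\ell^2$. By Cauchy–Schwarz and (2),
$$\|Mh\|_\infty\le\sum_kc_k|\langle\phi_k,h\rangle|\le\big(L\ell^2\langle h,Mh\rangle\big)^{1/2}\le L\ell^2.$$
Thus $\sigma\|h\|_\infty=\kappa\|Ah-Mh\|_\infty\le2\kappa L\ell^2$. Also $\|y\|_1=\lambda B(u)\le\lambda\ell^2$ and $\gamma\ge2$. This proves (c).

Finally, $\kappa A'/\sigma'=\kappa\hat A/\sigma$, and
$$\frac{\det\hat A}{\det A}\le\exp\operatorname{tr}\big(A^{-1}(\hat A-A)\big)=\exp\Big(L\sum_ie_i|b_i|_A^2\Big)\le e^{L\ell^2}.$$
This proves (d). ∎

**Iterating the lemma.** Let $z^*\in K$ satisfy $z^*\ge v$. Let $y^*$ represent a minimax strategy, with $\|y^*\|_1=1$. The tuple $(y^*+\frac{\sigma_0}2\mathbf1,z^*,\sigma_0,0)$ is a state, because the left side of (1) is at most $1/2$ and the right side is at least $1/2$.

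Assume $1/n\le\omega\le\sigma_0/4$. Apply Lemma 10 until $\sigma\le\omega$. This takes at most $1+\ln n\le\ell$ steps, and the values of $\sigma$ sum to at most $2\sigma_0$. The final state $(\bar q,\bar z,\sigma,M)$ therefore satisfies
$$\frac{\omega}{9\ell^2}\le\sigma\le\omega,\qquad\bar z\ge v-\theta,\qquad\bar q\ge\frac{\sigma_0}4,\qquad\|\bar q-y^*\|_1\le\theta.$$

All eigenvalues of $\kappa A/\sigma$ are at least $1$, and their product is at most $e^{L\ell^3}$. So the eigenvectors with eigenvalue above $e$ span a space $V_0$ of dimension at most $L\ell^3$. By (1), every $z\in K$ satisfies
$$\langle\bar q,z-\bar z\rangle\le\omega,\qquad\operatorname{dist}(z-\bar z,V_0)\le\sqrt{e\sigma/\kappa}\,\big(1+\langle\bar q,\bar z-z\rangle/\sigma\big).\tag{5}$$

**A final perturbation.** Put $\beta=\omega/\theta\le\theta$. Let $(d,p)$ be a saddle point of $\langle\bar q+\beta p,z\rangle$, maximized over $z\in K$ and minimized over $p\ge0$ with $\|p\|_1=1$. Set $q=\bar q+\beta p$. Then $d$ maximizes $\langle q,\cdot\rangle$ on $K$, we have $\langle p,d\rangle=\min_jd_j$, and $\|q-y^*\|_1\le2\theta$.

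Suppose $z\in K$ and $\langle q,z\rangle\ge\langle q,d\rangle-r\omega$ for some $r\ge0$. Since $\langle q,d\rangle\ge\langle q,\bar z\rangle$, the first part of (5) gives
$$\langle p,z\rangle\ge\langle p,\bar z\rangle-(r+1)\omega/\beta\ge v-(r+2)\theta.\tag{6}$$
For $r=10$ we also have $\langle\bar q,\bar z-z\rangle\le10\omega+\beta\le11\beta$. The second part of (5) then gives
$$\operatorname{dist}(z-\bar z,V_0)\le\sqrt{e/\kappa}\,(1+99\ell^2/\theta)\sqrt\omega.$$

Let $c=\langle q,d\rangle/\|q\|_1\in[0,1]$. Since $\langle y^*,d-v\mathbf1\rangle\le0$, we have $c-v\le2\theta/(1-2\theta)\le3\theta$. Subtract $c$ from all payoffs. Then (6) gives $\min_jd_j\ge-5\theta$ (with $r=0$) and $\langle p,z\rangle\ge-15\theta$ on $Z_0$ (with $r=10$).

Let $V$ be spanned by $V_0$ and the shifted $\bar z$. All claims hold with
$$R=\max\big\{4/\sigma_0,\ L\ell^3+1,\ \sqrt{e/\kappa}\,(1+99\ell^2/\theta)\big\}.\qquad∎$$

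## Appendix C. Proof of Proposition 7

Every vector with $|f|\le q/2$ satisfies (a). First put $-\frac{\omega}{2\theta}p$ into $F$. This test gives the bound $\langle p,w\rangle\le20\theta$ in (b).

**Tests for the subspace.** We have $Z\subseteq[-4,4]^n$, and every point of $Z$ is within $R\sqrt\omega$ of $V+\mathbb Rd$. Let $\Pi$ be the orthogonal projection onto this space, and let $D\le R+1$ be the dimension of the span of $\Pi Z$.

Choose $\phi_1,\dots,\phi_D\in Z$ with linearly independent projections, so that replacing one of them by another point of $Z$ cannot more than double the volume spanned by the projections. By Cramer's rule, every $w\in Z$ has $\Pi w=\sum_lc_l\Pi\phi_l$ with $|c_l|\le2$. Consequently
$$\Big\|w-\sum_lc_l\phi_l\Big\|_2\le(2D+1)R\sqrt\omega.$$

Put $\phi_0=\mathbf1$ and add the vectors $\pm\phi_l/(8R)$, $0\le l\le D$, to $F$. They satisfy $|f|\le q/2$. The points of $Z$ that pass these tests form the polytope
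$$Z'=\{w\in Z:|\langle\phi_l,w\rangle|\le80R\omega\text{ for }0\le l\le D\}.$$
On $Z'$ we have $\|w\|_2^2\le160DR\omega+(2D+1)R\sqrt\omega\,\|w\|_2$. Hence, for some moderate $R_1\ge R$,
$$\sum_jw_j^2\le R_1\omega n,\qquad\Big|\sum_jw_j\Big|\le R_1\omega n\qquad(w\in Z').\tag{7}$$

**Counting vertices.** Each vertex of $Z_0$ is a vertex of $K$ or the point where an edge of $K$ crosses the bounding hyperplane. So $Z_0$ has at most $m^2$ vertices, and $Z$ has at most $2m^2$.

A vertex of $Z'$ lies in a face of $Z$ of dimension at most $D+1$. It is determined by the affine hull of the smallest such face and by the tests that are tight at it. Thus $Z'$ has at most $(2m^2)^{D+2}3^{D+1}$ vertices. The logarithm of this number has a moderate bound.

**Tests for single columns.** Let $H=\lceil120R_1\omega n/\epsilon\rceil$. Assign each column independently and uniformly to one of $H$ buckets. Repeat this independently $r$ times. For each of the $rH$ buckets $S$, add
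$$f_S=(60\omega n/\epsilon)\mathbf1_S$$
to $F$. Passing this test means that $\sum_{j\in S}w_j\ge-\epsilon/6$.

Write the average of the sums over the $r$ buckets containing $j$ as $w_j+X_j(w)$. For fixed $j$ and $w\in Z'$, the variable $X_j(w)$ is a sum of independent terms, one for each repetition and each $j'\ne j$. Such a term equals $w_{j'}/r$ with probability $1/H$ and is zero otherwise.

By (7) and $\omega n\ge1$, the mean of $X_j(w)$ is at most $(R_1\omega n+4)/H\le\epsilon/6$, and its variance is at most $1/r$. Each term is within $4/r$ of its mean. Bernstein's inequality gives
$$\Pr[X_j(w)>\epsilon/3]\le e^{-r\epsilon^2/100}.$$
Choose a moderate $r$ such that, with probability at least $3/4$, we have $X_j(w)\le\epsilon/3$ for all $j$ and all vertices $w$ of $Z'$. By linearity this then holds on all of $Z'$. Any $w\in Z$ passing all tests satisfies $w_j\ge-\epsilon/6-\epsilon/3=-\epsilon/2$, which proves (b).

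Since $\omega n\ge1$, the number of tests is at most $2D+3+rH\le R'\omega n$ for a moderate $R'\ge R$. When $\omega\le1/R'$, there are at most $n$ buckets.

**Property (a) for the buckets.** For $u\in[0,1]^n$, a bucket sum $Y=\sum_{j\in S}u_j$ satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. So $Y\le2n\|u\|_1/H+\ell$ except with probability $e^{-\ell}$.

Apply this to all buckets and to $u=\mathbf1$, $d^+$ and $d^-/(5\theta)$, where $d^+$ and $d^-$ are the positive and negative parts of $d$. The total failure probability is at most $3ne^{-\ell}<1/4$. Outside this event, each of the three vectors satisfies
$$\langle f_S,u\rangle\le\|u\|_1/R+\omega/(10\theta).$$
Since $\|d\|_1/R\le\Lambda$ and $\omega\le1/R\le\theta$, we obtain
$$\|f_S\|_1\le1,\qquad\langle f_S,d^+\rangle\le\Lambda+\omega/\theta,\qquad\langle f_S,d^-\rangle\le\Lambda+\omega/2.$$
As $f_S\ge0$, this proves (a). Both properties hold together with probability at least $1/2$. ∎

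## Appendix D. Proof of Theorem 9

Adding a constant to all payoffs does not affect RM+, so assume $v=0$.

**Continuity.** Suppose a player's vector $Q$ is nonzero, and let $x$ be her current strategy. Since $x^\top r=0$, we have $x^\top(Q+r)^+\ge x^\top Q>0$. So $Q$ never returns to zero.

The output is therefore continuous on the set of matrices for which every player with at least two actions has $Q\ne0$ after the first iteration. This condition says that her payoffs against the uniform strategy are not all equal.

**Case 1: no minimax strategy $y$ makes $Uy$ constant.** If $Uy$ is nonconstant, let $X(y)$ consist of the output for $\{y\}$. Otherwise let $X(y)$ contain all strategies of Player 1. This correspondence has a closed graph and nonempty convex values. Kakutani's theorem gives $x\in X(y)$ with $y$ a best response to $x$.

If $Uy$ were constant, $(x,y)$ would be an equilibrium, contrary to the case assumption. So $x$ is the output for $\{y\}$. Its exploitability is at most $\delta_T$, as in Observation 8.

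**Case 2: $Uy^*=0$ for some strategy $y^*$.** On the convex hull $\mathcal C$ of the columns, consider the seminorms
$$N_1(c)=\Big|\sum_ic_i\Big|,\qquad N_2(c)=\max_ic_i-\min_ic_i.$$
If either vanishes on $\mathcal C$, then the uniform strategy is optimal, and RM+ returns it for $\{y^*\}$.

Otherwise scale both seminorms to have maximum $1$ on $\mathcal C$, attained at $c^1$ and $c^2$ respectively. Some $a\in\mathcal C$ has $N_1(a),N_2(a)\ge1/3$. Indeed, if neither $c^1$ nor $c^2$ does, then their midpoint does by the triangle inequality. Write $a=Uy_a$.

For a strategy $y$, consider the portfolio $\{y_a,\frac34y^*+\frac14y\}$. Its columns are $a$ and $Uy/4$. Since $N_1(a-Uy/4)>0$, the two column means differ. Since $N_2(a+Uy/4)>0$, the row means are not all equal. Hence the output $x(y)$ is continuous in $y$.

By Kakutani's theorem, some $y$ is a best response to $x(y)$. The restricted value is at least $0$, so $x(y)^\top Uy/4\ge-\delta_T$. Thus $x(y)$ has exploitability at most $4\delta_T$.

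**One strategy is not enough.** The game $U=\operatorname{diag}(1/2,1)$ has value $1/3$. Against a constant column, RM+ plays uniformly forever and guarantees $1/4$. Against a nonconstant column, it plays the better row from the second iteration on. The other row then has average probability $1/(2T)$, so the output guarantees at most $1/4$ for $T\ge2$. For $T=1$ the output is uniform. In every case the exploitability is at least $1/12$. ∎
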